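\documentclass[12pt]{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\EXP{{\bf E}}
\def\PROB{{\bf P}}
\def\proof{\medskip\par\noindent{\bf Proof.}\ \ }

\begin{document}

\title{Stability of ergodic queues without the ergodic theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A queue driven by stationary and ergodic increments with negative mean
agrees after an almost surely finite time with a stationary and ergodic
queue, whatever its finite initial state. We give a short proof of this
theorem, in the form stated by Gy\"orfi and Morvai, which uses no ergodic
theorem. Both finiteness and coupling follow from one fact: the total
unused service is infinite. We also give a simple stationary and ergodic
binary input for which a stable queue with constant service rate has a
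tail bounded below by a power.
\end{abstract}

\section{Introduction}

The stability theory of queues with stationary and ergodic input goes back
to Loynes (1962). Gy\"orfi and Morvai (2007) state the basic result as a
coupling theorem; see also Gy\"orfi, Lovas and R\'asonyi (2023,
Proposition 4). Two things have to be shown. The queue started in the
infinite past must be finite, and any other solution must merge with it.

The usual proof applies Birkhoff's theorem twice, backward in time for
finiteness and forward in time for merging. Gy\"orfi and Morvai argue in
this way, as does Moyal (2006) for a related recursion. Finiteness can also
be obtained by comparing expectations, as in Neveu (1984) and Baccelli and
Br\'emaud (2003, Chapter 2). This is the computation in Garsia's (1965)
proof of the maximal ergodic lemma. The proofs of coupling known to us,
however, still appeal to Birkhoff's theorem. That appeal carries the whole
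difficulty, since the ergodic case of Birkhoff's theorem is in turn an
immediate consequence of the stability theorem (Remark 2).

Here the comparison of expectations is made to do both jobs. Before we know
that the stationary queue is finite, we show that it leaves an infinite
amount of service unused. An infinite queue leaves none unused, which gives
finiteness. Unused service is subtracted from the distance to any other
solution, which gives coupling. The proof needs only monotone convergence
and the definition of ergodicity. It uses no law of large numbers, no
recurrence theorem and no explicit formula for the queue with a given
initial state.

The ingredients are not new. The backward construction is Loynes', and the
comparison of expectations is the one just credited. The link between
divergence of the unused service and forgetting of the initial state is
familiar for reflection maps; see Kella and Ramasubramanian (2012) for the
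multidimensional case. The contribution of this note is to combine them so
that the ergodic theorem drops out.

\section{Stability}

\subsection{General result}

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Let
$\{Z_i\}_{-\infty}^{\infty}$ be real random variables, and consider
\begin{equation}\label{rec}
X_n=(X_{n-1}+Z_n)^+,\qquad n\ge 1.
\end{equation}
The initial state $X_0$ is any real random variable. It may depend on the
whole sequence $\{Z_i\}$.

\begin{definition}
A sequence $\{X_i\}$ is coupled with a stationary and ergodic sequence
$\{X'_i\}$ if, almost surely, $X_n=X'_n$ for all sufficiently large $n$.
\end{definition}

Set $V_0=0$ and $V_n=Z_0+Z_{-1}+\dots+Z_{-n+1}$ for $n\ge1$. The condition
$\EXP Z_1<0$ below means that $\EXP Z_1^+$ is finite and smaller than
$\EXP Z_1^-$, so the mean $-\infty$ is allowed.

\begin{theorem}\label{main}
Let $\{Z_i\}$ be stationary and ergodic with $\EXP Z_1<0$. Then $\{X_i\}$
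is coupled with an almost surely finite, stationary and ergodic solution
$\{X'_i\}$ of (\ref{rec}) for which
\[
X'_0=\sup_{n\ge0}V_n .
\]
\end{theorem}

\proof
For all integers $n$ and $N\ge0$ let
\[
X_n^N=\max_{0\le k\le N}\ \sum_{i=0}^{k-1}Z_{n-i},
\qquad
X'_n=\sup_N X_n^N\in[0,\infty].
\]
Thus $X'_0=\sup_n V_n$. Taking $Z_n$ out of the nonempty sums gives
$X_n^{N+1}=(X_{n-1}^N+Z_n)^+$, and so $\{X'_i\}$ solves (\ref{rec}). Define
the unused service at time $n$ by
\[
I_n=(X'_{n-1}+Z_n)^-\in[0,\infty).
\]
The sequences $\{X'_i\}$ and $\{I_i\}$ are stationary and ergodic, because
each arises by applying a fixed measurable function to the shifts of
$\{Z_i\}$.

\medskip\noindent
{\bf Step 1.} {\em Almost surely, $\sum_{n\ge1}I_n=\infty$.}

Otherwise the sum is a.s.\ finite, since its convergence is an invariant
event. Then $I_n\to0$ a.s. The $I_n$ have the same distribution, so $I_1=0$
a.s., that is, $Z_1\ge -X'_0$ a.s. Now
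$\EXP X_0^N=\EXP X_1^N\le\EXP X_1^{N+1}\le(N+1)\EXP Z_1^+<\infty$, whence
\[
0\le\EXP\{X_1^{N+1}-X_0^N\}=\EXP\max\{Z_1,-X_0^N\}.
\]
As $N\to\infty$, the last integrand decreases from $Z_1^+$ to
$\max\{Z_1,-X'_0\}=Z_1$. Monotone convergence gives $\EXP Z_1\ge0$, a
contradiction.

\medskip\noindent
{\bf Step 2.} {\em Where $\sum_{n\ge1}I_n=\infty$, every $X'_m$ is finite
and $X_n=X'_n$ for all large $n$.}

If $X'_m=\infty$, then $X'_n=\infty$ and $I_n=0$ for all $n>m$, which is
excluded. So we may put $D_n=|X_n-X'_n|$, and we have
\begin{equation}\label{gap}
D_n\le(D_{n-1}-I_n)^+,\qquad n\ge1.
\end{equation}
Indeed, if $I_n=0$, this follows from $|a^+-b^+|\le|a-b|$. If $I_n>0$, then
$X'_n=0$ and $X_n=(X_{n-1}-X'_{n-1}-I_n)^+$, which again gives (\ref{gap}).
Iterating,
\[
D_n\le(D_0-I_1-\dots-I_n)^+ ,
\]
and the right side is zero for all large $n$. This proves
Theorem~\ref{main}.

\bigskip\noindent
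{\bf Remark 1.} It is enough that $\{Z_i\}$ be coupled with a stationary
and ergodic $\{Z'_i\}$ with $\EXP Z'_1<0$. In this case form $V_n$, $X'_n$
and $I_n$ from $\{Z'_i\}$. Then (\ref{gap}) holds from some finite random
time on, and the sum of the $I_n$ after that time is still infinite.

\medskip\noindent
{\bf Remark 2.} It is known that stability implies the ergodic theorem
(Baccelli and Br\'emaud (2003, Chapter 2)). Let $\{U_i\}$ be stationary,
ergodic and integrable, and let $\epsilon>0$. Theorem~\ref{main} for
$Z_i=\pm(U_{-i}-\EXP U_0)-\epsilon$ says that
\[
\sup_{n\ge0}\Big(\Big|\sum_{i=0}^{n-1}(U_i-\EXP U_0)\Big|-n\epsilon\Big)
<\infty\quad\mbox{a.s.}
\]
Hence $n^{-1}\sum_{i=0}^{n-1}U_i\to\EXP U_0$ a.s.

\subsection{Queue length in discrete time}

Suppose that $Y_n$ customers arrive in slot $n$ and that the server has
capacity $s$ per slot. From any finite initial value $Q_0$, the queue length
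evolves by $Q_n=(Q_{n-1}+Y_n-s)^+$.

\begin{corollary}\label{slot}
Let $\{Y_i\}$ be stationary and ergodic with $\EXP Y_1<s$. Then $\{Q_i\}$ is
coupled with a stationary and ergodic $\{Q'_i\}$, where
\[
Q'_0=\sup_{n\ge0}\ \sum_{i=0}^{n-1}(Y_{-i}-s)<\infty\quad\mbox{a.s.}
\]
\end{corollary}

\proof
Take $Z_n=Y_n-s$ in Theorem~\ref{main}.

\subsection{Waiting time in the G/G/1 queue}

Let customer $n$ require service time $S_n$ and arrive $T_n$ time units after
customer $n-1$. From any finite initial value $W_0$, the waiting times obey
the recursion $W_n=(W_{n-1}+S_{n-1}-T_n)^+$ of Lindley (1952).

\begin{corollary}
Let $\{S_{i-1}-T_i\}$ be stationary and ergodic with $\EXP S_0<\EXP T_1$.
Then $\{W_i\}$ is coupled with a stationary and ergodic $\{W'_i\}$, where
\[
W'_0=\sup_{n\ge0}\ \sum_{i=0}^{n-1}(S_{-i-1}-T_{-i})<\infty\quad\mbox{a.s.}
\]
\end{corollary}

\proof
Take $Z_n=S_{n-1}-T_n$ in Theorem~\ref{main}.

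\section{Limit distribution}

We return to the queue of Section 2.2 and write $Q=Q'_0$. Under large
deviation assumptions on the input, the tail of $Q$ decays exponentially,
at a rate determined by $s$ and
\[
\lambda(\theta)=\lim_{n\to\infty}\frac1n\log\EXP e^{\theta(Y_1+\dots+Y_n)}
\]
(Glynn and Whitt (1994)). Gy\"orfi and Morvai (2007) showed that exponential
decay can fail for a stable queue with binary ergodic input. Their example
is built from a transformation of the unit interval.

A shorter example comes from the known fact that long activity periods
produce heavy queue tails; see Boxma (1996). We use the indicator that an
infinite server system is busy. Such systems are a standard source of long
range dependence (Cox (1984)). Let $\{L_i\}_{-\infty}^{\infty}$ be
independent nonnegative integer random variables with
\[
\PROB\{L_i\ge k\}=\frac1{2k(k+1)},\qquad k\ge1.
\]
Put $Y_n=1$ if $L_{n-k}>k$ for some $k\ge0$, and $Y_n=0$ otherwise. In words,
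a burst of length $L_i$ starts in each slot $i$, and $Y_n$ records whether
slot $n$ is covered by a burst. In particular, for every $m$ and $n\ge1$,
\begin{equation}\label{run}
\PROB\{Y_m=\dots=Y_{m+n-1}=1\}\ge\PROB\{L_m\ge n\}=\frac1{2n(n+1)}.
\end{equation}

\begin{proposition}\label{tail}
This binary sequence $\{Y_i\}$ is stationary and ergodic, and
$\EXP Y_1\le1/2$. For $s=3/4$ the queue is stable and
\[
\PROB\{Q>q\}\ge\frac1{2(4q+1)(4q+2)},\qquad q\ge0.
\]
Hence, for each $\delta>0$, $\PROB\{Q>q\}>e^{-\delta q}$ for all large $q$.
\end{proposition}

\proof
Each $Y_n$ is the same function of the correspondingly shifted i.i.d.\
sequence $\{L_i\}$, so $\{Y_i\}$ is stationary and ergodic. The union bound
gives $\EXP Y_1\le\sum_{k\ge1}\PROB\{L_0\ge k\}=1/2$, and
Corollary~\ref{slot} applies. Let $n=\lfloor4q\rfloor+1$. If
$Y_{-n+1}=\dots=Y_0=1$, then $Q\ge n/4>q$. Now use (\ref{run}).

\begin{proposition}
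For the same sequence, $\lambda(\theta)=\theta$ for all $\theta\ge0$. Thus,
if $s\le1$, no $\theta\ge0$ satisfies $\lambda(\theta)-\theta s<0$.
\end{proposition}

\proof
By (\ref{run}) and $Y_i\le1$,
\[
\frac{e^{\theta n}}{2n(n+1)}\le\EXP e^{\theta(Y_1+\dots+Y_n)}\le e^{\theta n}.
\]
Take logarithms, divide by $n$ and let $n\to\infty$.

\end{document}
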